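\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The least norm of output feedback laws for heat equations with separated control and observation regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Dirichlet heat equation with a bounded potential in a bounded $C^2$ domain of $\mathbb R^d$. It is controlled on one open set and observed on another, at a positive distance from the first. Let $\mathcal N$ be the least norm of a linear, time-invariant, memoryless output feedback law giving the decay rate $\gamma$. We prove that, for large $\gamma$, the exact order of $\ln\mathcal N$ is $\gamma$ if $d=1$, $\gamma/\ln\ln\gamma$ if $d=2$, and $\gamma/\ln\gamma$ if $d\ge3$. State feedback, in contrast, costs at most $e^{C\sqrt\gamma}$. The same three orders hold for the sampled-data scheme of Lin, Liu and Wang with period $2T$ when $T\le\gamma^{-2}$. When $\gamma^{-1}\ln\gamma\le T\le\gamma^{-1/2}$, the exact order is $1/T$. For $d\ge3$ it is $\min\{1/T,\gamma/\ln\gamma\}$ for all $T\le\gamma^{-1/2}$. The lower bounds come from heat traces and a power sum inequality. The upper bounds rest on sources in the control region which the sensors cannot distinguish, up to an exponentially small error, from eigenfunctions switched on after a short delay.
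\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, connected and of class $C^2$. Fix a real potential $V\in L^\infty(\Omega)$, and let $A=\Delta-V$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$. Let $\omega$ and $\omega_1$ be nonempty open subsets of $\Omega$. The controlled equation is
\[
y'(t)=Ay(t)+\mathbf 1_\omega u(t),\qquad y(0)\in L^2(\Omega),
\]
and the output is $\mathbf 1_{\omega_1}^*y(t)$. Here $\mathbf 1_\omega$ is extension by zero and $\mathbf 1_{\omega_1}^*$ is restriction.

A \emph{feedback law} is a bounded linear operator $\mathcal F:L^2(\omega_1)\to L^2(\omega)$. We always write $K=\mathbf 1_\omega\mathcal F\mathbf 1_{\omega_1}^*$. For $T>0$ we use the sampled-data loop of Lin, Liu and Wang \cite{LLW}, whose period is $2T$:
\begin{equation}\label{loopT}
y'(t)=Ay(t)+\sum_{i\ge0}\chi_{[(2i+1)T,(2i+\frac32)T)}(t)\,Ky\big((2i+\tfrac34)T\big).
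\end{equation}
The value $T=0$ stands for static output feedback in continuous time:
\begin{equation}\label{loop0}
y'(t)=Ay(t)+Ky(t).
\end{equation}
We say that $\mathcal F$ \emph{has rate} $\gamma$ if $\sup_{t\ge0}e^{\gamma t}\|y(t)\|<\infty$ for every solution. The object of this paper is
\[
\mathcal N(\gamma,T)=\inf\{\|\mathcal F\|:\ \mathcal F\text{ has rate }\gamma\}.
\]

\subsection{Notations}

The norms of $L^2(\Omega)$ and $L^2(E)$ are $\|\cdot\|$ and $\|\cdot\|_E$. We regard $L^2(E)$ as a subspace of $L^2(\Omega)$. Spaces are real, and are complexified when needed. Put $\gamma_0=\|V\|_\infty$. Let $-\gamma_0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-A$, with real orthonormal eigenfunctions $\xi_j$. The orthogonal projection onto $X_\lambda=\operatorname{span}\{\xi_j:\lambda_j\le\lambda\}$ is $P_\lambda$. The letters $c,C$ denote positive constants that depend only on $\Omega,V,\omega,\omega_1$ and on auxiliary sets fixed in the statement at hand. We write $a\asymp b$ for $cb\le a\le Cb$, and $s^-=\max\{0,-\Re s\}$ for $s\in\mathbb C$. Finally, $1/0=\infty$ and
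\[
\ell_1(\gamma)=1,\qquad \ell_2(\gamma)=\ln\ln\gamma,\qquad \ell_d(\gamma)=\ln\gamma\quad(d\ge3).
\]

\subsection{Aims, previous works and motivations}

\noindent{\bf Aims.} We want the order of $\ln\mathcal N(\gamma,T)$ for high decay rates and fast sampling, including the case $T=0$. This requires lower bounds valid for all feedback laws, and laws that attain them.

\medskip
\noindent{\bf Some previous works.} Phung, Wang and Xu \cite{PWX} obtained rapid output stabilization with impulse controls. Lin, Liu and Wang \cite{LLW} then constructed, for all $\gamma>0$ and $T>0$, a law with rate $\gamma$ for \eqref{loopT}. For $T\le1$ its norm is at most $e^{C(1+\gamma)/T}$, and for fixed $\gamma$ it grows at least like $1/T$ as $T\to0$. This lower bound concerns their particular law.

When the whole state is measured, Xiang \cite{X} reached the rate $\gamma$ with a stationary law of norm at most $e^{C\sqrt\gamma}$. See \cite{CN} for earlier estimates of this type in one dimension, and \cite{XXZ} for non-self-adjoint parabolic equations. For Schr\"odinger equations with state feedback, two-sided bounds of order $\sqrt\gamma$ for the logarithm of the best prefactor are proved in \cite{HQW}.

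Output stabilization in continuous time usually relies on an observer, as in \cite{LMP}. Static laws were obtained by Lasiecka and Triggiani \cite{LT} for boundary feedback, under rank conditions and an invertibility condition on traces of eigenfunctions, and in \cite{KMR} for collocated sensors and actuators. We know of no earlier determination of the cost of static output feedback when the two regions are separated.

\medskip
\noindent{\bf Motivations.} One aim of \cite{LLW} is to understand how the sampling period affects the feedback law. Its authors suspect that the blow-up as $T\to0$ is a weakness of their design. They also point out that it resembles the sharp cost $e^{C/T}$ of fast controls. Only the optimal quantity $\mathcal N$ can decide between these explanations. For separated regions, each turns out to be right in its own range of $T$.

\subsection{Main results}

The formal statements are in Section 6. Assume that $\dist(\omega,\omega_1)>0$ and that $\gamma$ is large. We prove the following, with constants independent of $\gamma$ and $T$.

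(i) If $0\le T\le\gamma^{-2}$, and in particular for the static loop \eqref{loop0}, then
\[
\ln\mathcal N(\gamma,T)\asymp\frac{\gamma}{\ell_d(\gamma)}=
\begin{cases}\gamma,&d=1,\\ \gamma/\ln\ln\gamma,&d=2,\\ \gamma/\ln\gamma,&d\ge3.\end{cases}
\]

(ii) If $\gamma^{-1}\ln\gamma\le T\le\gamma^{-1/2}$, then $\ln\mathcal N(\gamma,T)\asymp1/T$.

(iii) If $d\ge3$ and $0\le T\le\gamma^{-1/2}$, then $\ln\mathcal N(\gamma,T)\asymp\min\{1/T,\gamma/\ln\gamma\}$.

\medskip
We add some comments.
\begin{itemize}
\item By (ii), every law pays $e^{c/T}$ as $T$ decreases from $\gamma^{-1/2}$ to $\gamma^{-1}\ln\gamma$. By (i), the least norm nevertheless stays bounded as $T\to0$.
\item The state feedback cost $e^{C\sqrt\gamma}$ is out of reach for static output feedback with separated regions. Sampling with $T=\gamma^{-1/2}$ restores it.
\item The upper bounds are attained by laws of finite rank, and they do not need $\dist(\omega,\omega_1)>0$. The lower bounds need some such assumption, as $\omega=\omega_1=\Omega$ shows.
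\item The three orders have a common explanation. A law of norm $e^\rho$ leaves the heat trace almost unchanged up to time $c/\rho$. The proof of the lower bound shows that this limits the rate to
\[
C\rho\ln\Big(2+\rho^{1-d/2}\int_{\rho^{-2}}^{\rho^{-1}}t^{-d/2}\,dt\Big).
\]
The bracket is bounded for $d=1$, of order $\ln\rho$ for $d=2$, and a power of $\rho$ for $d\ge3$.
\item We do not determine the order for $d\le2$ and $\gamma^{-2}<T<\gamma^{-1}\ln\gamma$, nor for $T>\gamma^{-1/2}$. We do not estimate the prefactor in the decay estimate.
\end{itemize}

\subsection{Plan of this paper}

Section 2 collects known results. Section 3 proves the lower bounds. Section 4 constructs the sources that imitate eigenfunctions. Section 5 solves a scalar design problem with sums of exponentials. Section 6 builds the feedback laws and proves the main theorems.

\section{Preliminaries}

In Facts 1 and 2, $O\subset\Omega$ is open and nonempty.

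\medskip
\noindent{\bf Fact 1} (spectral inequality, \cite[Theorem 2.1]{PWX}). For $\lambda\ge1$ and $v\in X_\lambda$, we have $\|v\|\le e^{C\sqrt\lambda}\|v\|_O$. By duality, there is a linear map $\mathcal R_{O,\lambda}:X_\lambda\to L^2(O)$ with $P_\lambda\mathcal R_{O,\lambda}=I$ and $\|\mathcal R_{O,\lambda}\|\le e^{C\sqrt\lambda}$.

\medskip
\noindent{\bf Fact 2} (observability, \cite{FZ}). For $0<t\le1$ and $v\in L^2(\Omega)$, we have $\|e^{tA}v\|\le e^{C/t}\|e^{\cdot A}v\|_{L^2((0,t)\times O)}$.

\medskip
Let $G$ be relatively open in $\overline\Omega$. A \emph{local solution on} $G$ is a function $y\in C([0,1];L^2(G))$ which, for $t>0$, solves $\partial_ty=\Delta y-Vy$ in $G\cap\Omega$ and vanishes on $G\cap\partial\Omega$.

\medskip
\noindent{\bf Fact 3} (Gaussian bounds and regularity). The kernel of $e^{tA}$ lies between $0$ and $(4\pi t)^{-d/2}e^{\gamma_0t-|x-x'|^2/4t}$, and $\|e^{tA}v\|_{C^1(\overline\Omega)}\le Ct^{-C}\|v\|$ for $t\le1$. If $y$ is a local solution on $G$ with $y(0)=0$, and $E\subset G$ is compact, then
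\begin{equation}\label{local}
\|y(t)\|_{C^{1,1/2}(E)}\le Ce^{-c/t}\|y\|_{L^2((0,t)\times G)},\qquad 0<t\le1 .
\end{equation}
Here $C^{1,1/2}$ is the H\"older space in $x$. Indeed, a cutoff, Caccioppoli's inequality, Duhamel's formula and the Gaussian bound give \eqref{local} with the $L^2$ norm on a neighborhood of $E$ on the left. One then extends $y$ by zero to $t<0$ and applies the local $L^p$ estimates for parabolic equations.

\medskip
\noindent{\bf Fact 4} (propagation of smallness at one time). Let $G$ be connected, let $E\subset G$ be compact, and let $O\subset G\cap\Omega$ be an open ball. There is $\beta\in(0,1)$ such that every local solution on $G$ satisfies
\[
\|y(1)\|_E\le C\|y(1)\|_O^{\beta}\,\|y\|_{L^2((0,1)\times G)}^{1-\beta}.
\]
This is the two-sphere one-cylinder inequality of \cite[Theorem 2]{EFV}, applied along finitely many chains of balls. Its interior and boundary versions are proved in \cite[Section 3.3]{Ve}.

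\medskip
\noindent{\bf Fact 5} (Weyl's law with Courant's remainder, see \cite{NS}). As $\lambda\to\infty$, we have $\dim X_\lambda=c_\Omega\lambda^{d/2}+O(\lambda^{(d-1)/2}\ln\lambda)$ with $c_\Omega>0$. The potential is harmless, since it moves each eigenvalue by at most $\gamma_0$. Hence $\tr e^{tA}\asymp t^{-d/2}$ for $t\le1$. If $d=1$, the eigenvalues are simple and $\lambda_j=(\pi j/|\Omega|)^2+O(1)$.

\medskip
To treat \eqref{loopT} and \eqref{loop0} together, put
\[
A_T=e^{2TA},\qquad B_T=\int_{5T/4}^{7T/4}e^{tA}dt,\qquad \zeta_T(s)=e^{2Ts}\qquad(T>0),
\]
and $A_0=A$, $B_0=I$, $\zeta_0(s)=s$. For $T>0$, the map from $y((2i+\frac34)T)$ to $y((2i+\frac{11}4)T)$ is the compact operator
\begin{equation}\label{mono}
A_T+B_TK=e^{TA}U',\qquad U'=e^{TA}+\Big(\int_{T/4}^{3T/4}e^{tA}dt\Big)K .
\end{equation}
For $T=0$, the operator $A+K$ generates a compact analytic semigroup. In both cases:
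\begin{equation}\label{crit}
\text{if no $\zeta_T(s)$ with $\Re s\ge-\gamma$ is an eigenvalue of $A_T+B_TK$, then $\mathcal F$ has rate $\gamma$.}
\end{equation}
If $T>0$, let $\mathbb T=\{2T,4T,\dots\}$ and $U(t)=(A_T+B_TK)^{t/2T}$. If $T=0$, let $\mathbb T=(0,\infty)$ and $U(t)=e^{t(A+K)}$. When $\mathcal F$ has rate $\gamma$, all eigenvalues of $U(t)$, $t\in\mathbb T$, have modulus at most $e^{-\gamma t}$. For $T>0$ this uses \eqref{mono}: an eigenvector with nonzero eigenvalue lies in the range of $e^{3TA/4}$, so it equals $y(3T/4)$ for some solution.

\section{Lower bounds for all feedback laws}

In this section $r_0=\dist(\omega,\omega_1)>0$.

\begin{theorem}\label{thlower}
Let $\gamma$ be large and $0\le T\le\gamma^{-1/2}$. Every law with rate $\gamma$ satisfies $\ln\|\mathcal F\|\ge c\min\{1/T,\gamma/\ln\gamma\}$. If $T\le\gamma^{-2}$, it satisfies $\ln\|\mathcal F\|\ge c\gamma/\ell_d(\gamma)$.
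\end{theorem}

In finite dimensions, output feedback cannot change the power sums of the eigenvalues of order less than the relative degree. The next lemma is an analogue of this classical fact. Its proof uses the exponential weights of Davies \cite{D}.

\begin{lemma}\label{lemtrace}
There are $c_0,\rho_0>0$ such that, if $\rho\ge\rho_0$, $\|\mathcal F\|\le e^\rho$, $t\in\mathbb T$ and $t\le c_0/\rho$, then $\tr U(t)\asymp t^{-d/2}$. Moreover, the sum of the moduli of the eigenvalues of $U(t)$ is at most $Ct^{-d/2}e^{C\rho^2t}$.
\end{lemma}

\begin{proof}
Let $\alpha=2\rho/r_0$, and let $W$ be multiplication by $\exp(\alpha\min\{\dist(x,\omega),r_0\})$. Then $WKW^{-1}=e^{-2\rho}K$ has norm at most $e^{-\rho}$. By Fact 3, the kernel of $Z(t)=We^{tA}W^{-1}$ is at most $Ct^{-d/2}e^{bt-|x-x'|^2/8t}$, where $b=2\alpha^2+\gamma_0$. So $\|Z(t)\|\le Ce^{bt}$. The trace norm satisfies $\|Z(t)\|_1\le\|Z(t/2)\|_{\rm HS}^2\le Ct^{-d/2}e^{bt}$.

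Expand $U(t)$ in powers of $K$. The term of degree $l\ge1$ is an integral of products $e^{t_lA}K\cdots Ke^{t_0A}$ with $t/2\le\sum t_i\le t$, over a set of measure at most $t^l/l!$. For $T=0$ this is the Dyson series. For $t=2kT>0$ the measure is $\binom kl(T/2)^l$. Conjugate by $W$, and use the trace norm for a factor with $t_i\ge t/(2l+2)$. For $t\le1$ this gives
\[
\|WU(t)W^{-1}-Z(t)\|_1\le Ct^{-d/2}e^{bt}\sum_{l\ge1}\frac{(Ce^{-\rho})^l(l+1)^{d/2}}{l!}\le Ce^{bt-\rho}t^{-d/2}.
\]
Choose $c_0\le1$ so that $bt\le\rho/2$ for $t\le c_0/\rho$. The first claim follows from Fact 5. The second holds because the sum of the moduli of the eigenvalues is at most the trace norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlower}]
Let $\rho=\max\{\ln\|\mathcal F\|,\rho_0\}$, with $\rho_0$ large. The claimed bounds tend to infinity with $\gamma$, so it suffices to prove them for $\rho$.

\emph{Step 1. The first bound.} If $T\le\rho^{-2}$, choose $t_0\in\mathbb T\cap[\rho^{-2},3\rho^{-2}]$. Otherwise let $t_0=2T$. Let $\mu_j$ be the eigenvalues of $U(t_0)$, so that $|\mu_j|\le e^{-\gamma t_0}$. We claim that
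\begin{equation}\label{count}
\sum_j|\mu_j|\le C\rho^{3d/2}.
\end{equation}
If $T\le\rho^{-2}$, Lemma \ref{lemtrace} gives the better bound $Ct_0^{-d/2}$. If $T>\rho^{-2}$, then by \eqref{mono} the $j$th singular value of $U(t_0)$ is at most $Ce^{\rho-T\lambda_j}$. Weyl's inequality between eigenvalues and singular values gives
\[
\sum_j|\mu_j|\le\sum_j|\mu_j|^{1/\rho}\le C\tr e^{TA/\rho}\le C(\rho/T)^{d/2},
\]
and \eqref{count} follows.

If $2t_0>c_0/\rho$, then $t_0=2T$ and $\rho\ge c_0/4T$. Otherwise $k=\lfloor c_0/(\rho t_0)\rfloor\ge2$ and $(k-1)t_0\ge c_0/3\rho$. By Lemma \ref{lemtrace} and Lidskii's theorem,
\[
c\le\tr U(kt_0)=\sum_j\mu_j^k\le C\rho^{3d/2}e^{-c_0\gamma/3\rho}.
\]
Thus $\gamma\le C\rho\ln\rho$, and $\rho\ge c\gamma/\ln\gamma$.

\emph{Step 2. The second bound.} By Step 1, only $d\le2$ remains. We may assume $\rho\le\gamma$, so $T\le\rho^{-2}$. Step 1 also gives $\gamma t_0\le1$. Put $z_j=e^{\gamma t_0}\mu_j$ and $q=\lfloor c_0/(5\rho t_0)\rfloor\asymp\rho$. Then
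\[
|z_j|\le1,\qquad\sum_j|z_j|\le Ct_0^{-d/2},\qquad \sum_jz_j^k\asymp e^{\gamma kt_0}(kt_0)^{-d/2}\quad(1\le k\le5q).
\]
We use the Fej\'er kernel, as in the theory of power sums \cite[Chapter 5]{Mo}. Let
\[
a_k=(1-k/q)_+-\tfrac12\,(1-|k-4q|/q)_+,\qquad k\ge1 .
\]
Then $1+2\sum a_k\cos kx$ is the product of the Fej\'er kernel and $1-\cos4qx$, so it is nonnegative. Harnack's inequality gives $\Re\sum a_kz^k\ge-|z|$ for $|z|\le1$. We sum this over $z=z_j$. The $a_k$ are positive only for $k<q$ and negative only for $3q<k<5q$, and the negative ones add up to $-q/2$. Hence
\[
q\,e^{3\gamma qt_0}(qt_0)^{-d/2}\le Ce^{\gamma qt_0}t_0^{-d/2}\sum_{k\le q}k^{-d/2}.
\]
So $e^{2\gamma qt_0}\le C$ if $d=1$, and $e^{2\gamma qt_0}\le C\ln q$ if $d=2$. Since $qt_0\asymp1/\rho$ and $q\le C\gamma$, we get $\gamma/\rho\le C\ell_d(\gamma)$.
\end{proof}

\section{Imitating eigenfunctions from the control region}

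From now on $\omega$ and $\omega_1$ are arbitrary. We write $e_{[j]}$ for the canonical basis vector of $\mathbb R^n$ whose index is congruent to $j$ modulo $n$.

\begin{theorem}\label{thimit}
There are $\delta,c,C>0$ with the following property. Let $\rho$ be large, let $1\le\Lambda\le\rho^{9/5}$, and let $n$ be an integer with $1\le n\le\rho^{19(d-1)/20}$. Then there are a linear map $H:\mathbb R^n\to L^2(\omega_1)$, functions $f_j\in L^2(\omega)$ for $\lambda_j\le\Lambda$, and a real function $\theta$ on $(0,\infty)$, such that:

{\rm(a)} $\|H\|\le e^{C\rho}$, $\|f_j\|\le e^{C\rho}$, and $H^*\xi_j=c_je_{[j]}$ with $|c_j|\ge c$;

{\rm(b)} $|\theta(t)|\le C\rho$ for $t>0$, and $|\theta(t)-1|\le e^{-\delta\rho-\Lambda t}$ for $t\ge8\delta/\rho$;

{\rm(c)} $|H^*e^{tA}f_j-\theta(t)e^{-\lambda_jt}H^*\xi_j|\le e^{-\delta\rho-\Lambda t}$ for all $t>0$.
\end{theorem}

Fact 1 alone would make $e^{tA}f_j$ close to $e^{-\lambda_jt}\xi_j$ for $t\ge C/\rho$, but it allows an exponentially large output before that time. A loop that samples slowly does not see this transient, whereas a static loop does. The point of (c) is that it holds for all $t>0$.

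We fix some geometry. After shrinking them, we may assume that $\omega$ and $\omega_1$ are balls with disjoint closures contained in $\Omega$. Let $R\le1/2$ be small, with $20R\gamma_0\le1$.
\begin{itemize}
\item If $d\ge2$, take two disjoint closed balls of radius $R$ in $\Omega\setminus\overline\omega$, with centers $a,a'$. Choose coordinates $x=(x_1,x')$ in which both centers lie on $\{x_1=0\}$. Put $Q_r=B(a,r)\cup B(a',r)$ for $r\le R$.
\item If $d=1$, we may assume that $\Omega=(0,|\Omega|)$, that $\omega_1$ lies to the left of $\omega$, and that $[0,R]\cap\overline\omega=\emptyset$. Put $Q_r=[0,r)$.
\end{itemize}
Let $0<\delta\le R/8$. Terms $o(\rho)$ refer to $\rho\to\infty$ with $\delta$ fixed, and they are uniform in all other variables.

The proof uses three lemmas, which are proved afterwards. The first provides an auxiliary sensor $\mathcal C$, and local solutions of the resolvent equation that $\mathcal C$ does not see.

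\begin{lemma}\label{lemsensor}
For large $\rho$ there is a linear map $\mathcal C:C^1(\overline{Q_\delta})\to\mathbb R^n$, of norm at most $e^{o(\rho)}$, such that the following holds whenever $\lambda_j\le\Lambda$. First, $\mathcal C\xi_j=c_je_{[j]}$ with $c\le|c_j|\le C\Lambda$. Second, there is a holomorphic map $v:\{\Re k>1\}\to L^2(Q_R)$ such that, with $s=k^2-\rho^2-\lambda_j$,
\begin{gather*}
(s-\Delta+V)v(k)=\xi_j\ \text{ in }Q_R,\qquad \mathcal Cv(k)=0,\\
\|v(k)\|_{Q_r}\le e^{o(\rho)+(r+\delta)\Re k}\qquad(0<r\le R).
\end{gather*}
If $d=1$, then $v(k)$ vanishes at $x=0$.
\end{lemma}

\begin{lemma}\label{lemsource}
Let $\delta$ be small enough. For large $\rho$ there are a real function $\theta$ satisfying {\rm(b)} and, for $\lambda_j\le\Lambda$, functions $f_j^0\in L^2(\Omega)$ vanishing on $Q_{4\delta}$, such that $\|f^0_j\|\le e^{8\delta\rho}$ and
\begin{equation}\label{ideal}
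|\mathcal Ce^{tA}f_j^0-\theta(t)e^{-\lambda_jt}\mathcal C\xi_j|\le e^{-2\delta\rho-\Lambda t},\qquad t>0 .
\end{equation}
\end{lemma}

The third lemma moves a source or a sensor. It is a quantitative Runge approximation, obtained by duality from propagation of smallness as in \cite{RS}. For a functional $f$ on $C^1(\overline\Omega)$, we define $e^{tA}f$ and $P_\lambda f$ through the coefficients $f(\xi_j)$.

\begin{lemma}\label{lemmove}
Let $\Sigma\subset\overline\Omega$ be compact and nonempty, and let $\Sigma'$ be a compact neighborhood of $\Sigma$ in $\overline\Omega$. Let $E$ be a compact set and $O\subset\Omega$ an open ball, with $E\cup\overline O$ contained in one component of $\overline\Omega\setminus\Sigma'$. Let $f$ be a linear functional with $|f(v)|\le\|v\|_{C^1(E)}$. Then for every $\mu\ge2$ there is $\tilde f\in L^2(O)$ with
\[
\|\tilde f\|\le e^{C\mu},\qquad P_{\mu^2}\tilde f=P_{\mu^2}f,\qquad \|e^{tA}(f-\tilde f)\|_{C^1(\Sigma)}\le e^{-\mu-\mu^2t}\quad(t>0).
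\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thimit}]
Fix $\delta\le1/16$ as in Lemma \ref{lemsource}. The set $\overline\Omega\setminus\overline{Q_{2\delta}}$ is connected. Apply Lemma \ref{lemmove} to a normalized multiple of $f_j^0$, with
\[
\Sigma=\overline{Q_\delta},\quad\Sigma'=\overline{Q_{2\delta}},\quad E=\overline\Omega\setminus Q_{4\delta},\quad O=\omega,\quad\mu=\rho .
\]
We obtain $f_j\in L^2(\omega)$ with $\|f_j\|\le e^{C_1\rho}$ and $|\mathcal Ce^{tA}(f_j-f_j^0)|\le e^{-2\delta\rho-\Lambda t}$.

Next apply Lemma \ref{lemmove} to the normalized components of $\mathcal C$, with $\Sigma=\overline\omega$, a slightly larger closed ball $\Sigma'$, $E=\overline{Q_\delta}$, $O=\omega_1$ and $\mu=(C_1+1)\rho$. If $d=1$, both $E$ and $O$ lie to the left of $\Sigma'$, so the lemma does apply. The resulting functions are the columns of $H$. They satisfy $H^*\xi_j=\mathcal C\xi_j$ for $\lambda_j\le\Lambda$. Since $e^{tA}$ is symmetric, they also satisfy $|(H^*-\mathcal C)e^{tA}f_j|\le e^{-2\delta\rho-\Lambda t}$. Together with \eqref{ideal}, this proves the theorem.
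\end{proof}

\begin{proof}[Proof of Lemma \ref{lemsensor}]
\emph{Step 1. A right inverse in a slab.} Extend $V$ and $\xi_j$ by zero, and work in $[-R,R]\times\mathbb R^{d-1}$. We solve sideways in $x_1$ for low tangential frequencies, and use the decaying Green function for high ones. Such a splitting is familiar from complex geometrical optics.

Let $\eta$ be the Fourier variable dual to $x'$, with $\eta=0$ if $d=1$. Put $\rho_j^2=\rho^2+\lambda_j$ and
\[
\kappa^2=s+|\eta|^2=k^2+|\eta|^2-\rho_j^2,\qquad\Re\kappa\ge0 .
\]
Since $2(\Re\sqrt z)^2=|z|+\Re z$, we have $\Re\kappa\le\Re k$ for $|\eta|\le\rho_j$, and $\Re\kappa\ge\Re k>1$ for $|\eta|>\rho_j$. Define $\mathcal G=\mathcal G(k)$ by
\[
\widehat{\mathcal Gg}(x_1,\eta)=\begin{cases}
-\displaystyle\int_0^{x_1}\frac{\sinh\kappa(x_1-z)}{\kappa}\,\hat g(z,\eta)\,dz,&|\eta|\le\rho_j,\\[3mm]
\displaystyle\int_{-R}^R\frac{e^{-\kappa|x_1-z|}}{2\kappa}\,\hat g(z,\eta)\,dz,&|\eta|>\rho_j .
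\end{cases}
\]
Then $(s-\Delta)\mathcal Gg=g$. The operator $\mathcal G$ is holomorphic in $k$, because the first kernel is entire in $\kappa^2$ and, in the second, $\kappa^2$ avoids $(-\infty,0]$. On $C([-R,R];L^2(\mathbb R^{d-1}))$ use the norm
\[
\|g\|_{(k)}=\sup_{x_1}e^{-|x_1|\Re k}\|g(x_1,\cdot)\|_{L^2}.
\]
The first kernel is bounded by $Re^{(|x_1|-|z|)\Re k}$, and the second by $\frac12e^{-|x_1-z|\Re k}$. Hence
\[
\|\mathcal Gg\|_{(k)}\le\int_{-R}^Re^{-|z|\Re k}\|g(z,\cdot)\|_{L^2}\,dz .
\]
So $\mathcal GV$ has norm at most $2R\gamma_0\le1/10$. The function $u=(I+\mathcal GV)^{-1}\mathcal G\xi_j$ is holomorphic in $k$, solves $(s-\Delta+V)u=\xi_j$, and satisfies $\|u\|_{(k)}\le2$. By elliptic regularity it is $C^1$ inside the slab.

\emph{Step 2. The case $d=1$.} Let $\mathcal Cg=g'(0)$ and $v=u$. Then $v(0)=v'(0)=0$. We have $|\xi_j'(0)|\le C\|\xi_j\|_{H^2}\le C\Lambda$. By Gronwall's lemma, the solution of $-\xi''+V\xi=\lambda\xi$ with Cauchy data $(0,1)$ is bounded on $\Omega$ uniformly in $\lambda\ge-\gamma_0$. So $|\xi_j'(0)|\ge c$.

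\emph{Step 3. The case $d\ge2$.} Let $\phi_1,\dots,\phi_n$ be the first orthonormal Dirichlet eigenfunctions of the $(d-1)$-dimensional ball $B(a,\delta)\cap\{x_1=0\}$, extended by zero. Their eigenvalues are $O(n^{2/(d-1)})=o(\rho^2)$. Put
\[
(\mathcal C_0g)_i=\int g(0,x')\phi_i(x')\,dx',\qquad
(\mathcal Cg)_i=(\mathcal C_0g)_i+\int_{B(a',\delta)}g\,q_i ,
\]
where $q_i=\mathcal R_{B(a',\delta),\Lambda}\sum_{\lambda_l\le\Lambda}(e_{[l]}-\mathcal C_0\xi_l)_i\,\xi_l$. Then $\mathcal C\xi_j=e_{[j]}$. Since $\sqrt\Lambda=o(\rho)$, Fact 1 shows that $\mathcal C$ has norm at most $e^{o(\rho)}$ and that $|\mathcal Cu|\le e^{o(\rho)+\delta\Re k}$.

For $b\in\mathbb C^n$, let $\phi_b=\sum b_i\phi_i$. Let $W_0b$ have the partial Fourier transform $\chi_{\{|\eta|\le\rho_j\}}\cosh(\kappa x_1)\hat\phi_b(\eta)$, and put $Wb=(I+\mathcal GV)^{-1}W_0b$. Then $(s-\Delta+V)Wb=0$, and
\[
\|W_0b\|_{(k)}\le|b|,\qquad\|Wb-W_0b\|_{(k)}\le\frac{|b|}9,\qquad|\mathcal C_0W_0b-b|\le\frac{\|\nabla\phi_b\|_{L^2}}{\rho_j}\le\frac{|b|}4 .
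\]
So the matrix $\mathcal C_0W$ has a holomorphic inverse of norm at most $2$. The function
\[
v=u-\chi_{B(a,R)}\,W(\mathcal C_0W)^{-1}\mathcal Cu
\]
has all the required properties on $Q_R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemsource}]
\emph{Step 1. A local solution with the desired output.} Keep $s=k^2-\rho^2-\lambda_j$, and put
\[
Y(k)=\frac{\xi_j}{k^2-\rho^2}-v(k),\qquad w(k)=2\rho^3k^{-2}e^{6\delta(\rho-k)}.
\]
Then $(s-\Delta+V)Y=0$ in $Q_R$. For $t\ge0$ and $b>\rho$, define
\[
\varphi(t)=\frac1{2\pi i}\int_{\Re k=b}e^{st}\,wY\,dk,\qquad
\theta(t)=\frac1{2\pi i}\int_{\Re k=b}\frac{e^{(k^2-\rho^2)t}\,w}{k^2-\rho^2}\,dk .
\]
The integrals converge absolutely and do not depend on $b$. The function $\theta$ is real and independent of $j$, and $\varphi$ is a local solution on $Q_R$.

Since $\|wY\|_{Q_{4\delta}}=O(|k|^{-2}e^{-\delta\Re k})$, letting $b\to\infty$ gives $\varphi(0)=0$ on $Q_{4\delta}$. Local $C^1$ norms of $Y$ grow polynomially on vertical lines. So for $t>0$ we may apply $\mathcal C$ under the integral, and we find
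\begin{equation}\label{output}
\mathcal C\varphi(t)=\theta(t)e^{-\lambda_jt}\mathcal C\xi_j .
\end{equation}

The residue of $w/(k^2-\rho^2)$ at $k=\rho$ is $1$. Moving the line to $\Re k=\rho-1$ and to $\Re k=2$ gives, respectively,
\begin{equation}\label{theta}
|\theta(t)-1|\le C\rho,\qquad|\theta(t)-1|\le C\rho^3e^{6\delta\rho-(\rho^2-4)t}.
\end{equation}
This proves (b). In the same way $\varphi(t)=e^{-\lambda_jt}\xi_j+\varphi_0(t)$, where $\varphi_0$ is the integral over $\Re k=2$.

\emph{Step 2. A global solution close to $\varphi_0$.} Let $\sigma=2/\rho^2$ and $m=\lceil\delta\rho\rceil$, so that $m\sigma\le3\delta/\rho$. On $\Re k=2$ we have $\Re s\le-\rho^2/2$, hence $|1-e^{\sigma s}|\ge1/2$. Therefore
\[
\varphi_1(t)=\frac1{2\pi i}\int_{\Re k=2}\frac{e^{st}\,wY}{(1-e^{\sigma s})^m}\,dk
\]
is a local solution on $Q_R$ with $\|\varphi_1(t)\|_{Q_R}\le e^{7\delta\rho}$. Moreover,
\[
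\varphi_0(t)=\sum_{l=0}^m(-1)^l\binom ml\varphi_1(t+l\sigma).
\]
Extend $\varphi_1(0)$ by zero to $\Omega$, and put
\[
f=(I-e^{\sigma A})^m\varphi_1(0),\qquad t_1=6e^9\delta/\rho .
\]
Then $\|f\|\le e^{7\delta\rho}$. The local solution $e^{tA}\varphi_1(0)-\varphi_1(t)$ on $Q_R$ vanishes at $t=0$. By \eqref{local}, with $c$ independent of $\delta$,
\begin{equation}\label{short}
\|e^{tA}f-\varphi_0(t)\|_{Q_{R/2}}\le C2^me^{7\delta\rho}\exp\Big(-\frac{c\rho}{(6e^9+3)\delta}\Big)\le e^{-3\delta\rho},\qquad0\le t\le t_1 .
\end{equation}
The last inequality holds if $\delta$ is small, and this fixes $\delta$.

For $\lambda\ge0$ we have
\[
|1-e^{-\sigma\lambda}|^me^{-\lambda t_1/2}\le(\sigma\lambda)^me^{-\lambda t_1/2}\le\Big(\frac{2m\sigma}{et_1}\Big)^m\le e^{-10m}.
\]
The left side is also at most $e^{-10m}$ for $-\gamma_0\le\lambda\le0$, when $\rho$ is large. So
\begin{equation}\label{long}
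\|e^{t_1A/2}f\|\le e^{-3\delta\rho}.
\end{equation}

\emph{Step 3. Two small corrections.} Let $f'=\chi_{\Omega\setminus Q_{4\delta}}(\xi_j+f)$. Since $\xi_j+\varphi_0(0)=0$ on $Q_{4\delta}$, \eqref{short} gives $\|f'-\xi_j-f\|\le e^{-3\delta\rho}$. Since $\Lambda t_1=o(\rho)$, \eqref{long} gives $\|P_\Lambda f\|\le e^{-3\delta\rho+o(\rho)}$. Put
\[
f_j^0=f'-\mathcal R_{\omega,\Lambda}P_\Lambda(f'-\xi_j).
\]
Then $f_j^0$ vanishes on $Q_{4\delta}$, $P_\Lambda f_j^0=\xi_j$, and $\|f_j^0-\xi_j-f\|\le e^{-3\delta\rho+o(\rho)}$.

The local solution $e^{tA}f_j^0-\varphi(t)$ on $Q_{4\delta}$ vanishes at $t=0$. By \eqref{short}, its $L^2(Q_{4\delta})$ norm is at most $e^{-3\delta\rho+o(\rho)}$ for $t\le t_1$. So \eqref{ideal} follows from \eqref{local} and \eqref{output} for $t\le t_1$.

For $t\ge t_1$, we use $P_\Lambda(f_j^0-\xi_j)=0$, \eqref{long}, and the smoothing estimate of Fact 3 over a time $t_1/2$. They give
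\[
|\mathcal Ce^{tA}(f_j^0-\xi_j)|\le e^{-3\delta\rho+o(\rho)-\Lambda t}.
\]
By \eqref{theta}, the same bound holds for $|\theta(t)-1|e^{-\lambda_jt}|\mathcal C\xi_j|$. This proves \eqref{ideal}. Finally, we replace $f_j^0$ by its real part.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmove}]
Let $u\in L^2((0,1)\times\Sigma')$ vanish for $t$ near $0$, and put $y_u=\int_0^1e^{tA}u(t)\,dt$. This is the value at time $1$ of a local solution on $\overline\Omega\setminus\Sigma'$ with zero initial value and with $L^2$ norm at most $C\|u\|_{L^2}$. Apply Fact 4 and \eqref{local} on a compact neighborhood of $E$, and interpolate between $L^2$ and $C^{1,1/2}$. For some $\beta\in(0,1)$ and all $\varepsilon\in(0,1)$, we get
\[
|f(y_u)|\le C\|y_u\|_O^\beta\|u\|_{L^2}^{1-\beta}\le C\varepsilon^{-C}\|y_u\|_O+\varepsilon\|u\|_{L^2}.
\]
By the Hahn--Banach theorem, there is $f_1\in L^2(O)$ with $\|f_1\|\le C\varepsilon^{-C}$ and $|f(y_u)-\langle f_1,y_u\rangle|\le\varepsilon\|u\|_{L^2}$ for all such $u$. This says that
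\[
\|e^{\cdot A}(f-f_1)\|_{L^2((0,1)\times\Sigma')}\le\varepsilon .
\]
Fact 2 on the interval $(1/2\mu,1/\mu)$ gives $\|e^{A/\mu}(f-f_1)\|\le e^{C\mu}\varepsilon$. Hence $\|P_{\mu^2}(f-f_1)\|\le e^{C\mu}\varepsilon$. Put
\[
\tilde f=f_1+\mathcal R_{O,\mu^2}P_{\mu^2}(f-f_1),\qquad z(t)=e^{tA}(f-\tilde f).
\]
Then $P_{\mu^2}z=0$ and $\|z\|_{L^2((0,1)\times\Sigma')}+\|z(1/\mu)\|\le e^{C\mu}\varepsilon$. Also $z(t)\to0$ in $L^2(\Sigma')$ as $t\to0$. This follows by duality from \eqref{local}, applied near $E\cup\overline O$ to $e^{tA}v$ with $v\in L^2(\Sigma')$.

Now use \eqref{local} for $t\le2/\mu$, and the smoothing estimate together with $P_{\mu^2}z=0$ for $t\ge2/\mu$. In both cases $\|z(t)\|_{C^1(\Sigma)}\le e^{C_1\mu}\varepsilon e^{-\mu^2t}$, with $C_1$ independent of $\varepsilon$. Take $\varepsilon=e^{-(C_1+1)\mu}$.
\end{proof}

\section{Scalar loops made of exponentials}

Theorem \ref{thimit} splits the modes into $n$ classes, one for each output. In each class we first design a stabilizing impulse response with a delay. We then approximate it by the exponentials $e^{-\lambda_jt}$ of that class.

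Let $\varepsilon\in(0,1)$ be small. In this section and the next, $c$ and $C$ do not depend on $\varepsilon$ until it is fixed, and $\gamma$ is large in terms of $\varepsilon$. Put
\[
L=\varepsilon\ell_d(\gamma),\qquad\tau=L/\gamma,\qquad\Lambda=\gamma^{7/4},
\]
\[
n=\begin{cases}1,&d=1,\\ \lceil\gamma^{\frac{7(d-1)}8+\frac1{16}}\rceil,&d\ge2,\end{cases}\qquad
M=\begin{cases}\gamma^{1/2},&d=1,\\ \gamma^{1/16}(\ln\gamma)^{1/2},&d=2,\\ \gamma^{1/32},&d\ge3.\end{cases}
\]
We assume that
\begin{equation}\label{range}
0\le T\le\gamma^{-2}\ \text{ if }d\le2,\qquad 0\le T\le\tau\ \text{ if }d\ge3 .
\end{equation}

Let $J$ be one of the classes $J_i=\{j\equiv i\bmod n:\lambda_j\le\Lambda\}$. Let $J^-=\{j\in J:\lambda_j\le4\gamma\}$ and $J^+=J\setminus J^-$. By Fact 5, $|J|\le C\gamma^{7/8}$. Also $|J^-|$ is at most $C\gamma^{1/2}$, $C\gamma^{1/16}$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. For small $\varepsilon$ it follows that
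\begin{equation}\label{budget}
(1+|J^-|)e^{22L}\le CM,\qquad\text{and}\qquad e^{22L}\ln\gamma\le M\ \text{ if }d\ge3 .
\end{equation}
The eigenvalues in one class are at distance at least $c$ from each other. For $d\ge2$ this holds because, by Fact 5, a unit interval below $\Lambda$ contains at most $C\Lambda^{(d-1)/2}\ln\Lambda<n$ eigenvalues.

For a function $g$ of exponential growth on $(0,\infty)$, we now write $\hat g$ for its Laplace transform. Put $\mathcal L_0g=\hat g$ and, for $T>0$,
\[
\mathcal L_Tg(s)=\sum_{k\ge1}e^{-2kTs}\int_{I_k}g(t)\,dt,\qquad I_k=\big[2kT-\tfrac{3T}4,\,2kT-\tfrac T4\big].
\]

\begin{theorem}\label{thscalar}
Under \eqref{range}, there are a real function $g$ and a real sum $p(t)=\sum_{j\in J}b_je^{-\lambda_jt}$ such that:

{\rm(a)} $g=0$ on $(0,\tau)$;

{\rm(b)} $(1-\mathcal L_Tg)^{-1}$ extends holomorphically to $\Re s>-2\gamma$, is bounded there by $e^{CM}$, and vanishes at each point $-\lambda_j$, $j\in J$, of this half-plane;

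{\rm(c)} $|b_j|\le\exp(\gamma^{9/10})$ and $\|e^{2\gamma t}(g-p)\|_{L^2(0,\infty)}\le\exp(CM-cM/\sqrt\varepsilon)$.
\end{theorem}

Let $\mathcal U=\{s:\tau s^-\le5L+1+|\tau\Im s|^{1/2}\}$. Let $\Gamma=\partial\mathcal U$ if $d=1$, and $\Gamma=\{\Re s=-5\gamma\}$ if $d\ge2$, oriented upwards.

\begin{lemma}\label{lemtarget}
There is a real function $g$ satisfying {\rm(a)} and {\rm(b)} such that
\begin{equation}\label{rep}
g(t)=\sum_{j\in J^-}b_je^{-\lambda_jt}+\frac1{2\pi i}\int_\Gamma e^{st}\hat g(s)\,ds,
\end{equation}
where $|b_j|\le e^{CM\ln\gamma}$ and
\begin{equation}\label{ints}
\int_\Gamma|\hat g|\,|ds|\le e^{CM},\qquad\int_{\Gamma\cap\{|\Im s|\ge\gamma^{17/10}\}}|\hat g|\,|ds|\le e^{-M\ln\gamma}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thscalar}]
Take $g$ from Lemma \ref{lemtarget}. Define $p$ by replacing the integral in \eqref{rep} with its orthogonal projection $p^+$, in $L^2((0,\infty),e^{4\gamma t}dt)$, onto the span of the $e^{-\lambda_jt}$, $j\in J^+$.

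For $s\in\Gamma$, put $z=-s-2\gamma$, $x=\Re z\ge3\gamma$ and $\mu_j=\lambda_j-2\gamma$. By the classical formula of M\"untz and Sz\'asz (see \cite[Section 4.2]{BE}), the distance from $e^{st}$ to this span is
\begin{equation}\label{muntz}
\frac1{\sqrt{2x}}\prod_{j\in J^+}\Big|\frac{z-\mu_j}{z+\mu_j}\Big|\le e^{-S(z)/2},\qquad S(z)=x\sum_{j\in J,\ \lambda_j\ge2|z|}\frac1{\lambda_j}.
\end{equation}
The inequality holds because the square of each factor is $1-4x\mu_j/|z+\mu_j|^2$, which is at most $e^{-x/\mu_j}$ when $\mu_j\ge|z|$.

Let $|\Im s|\le\gamma^{17/10}$, so that $|z|\le2\gamma^{17/10}$. We use $\lambda_j\asymp j^{2/d}$ for large $j$.
\begin{itemize}
\item If $d=1$, the shape of $\Gamma$ gives $|z|\le2\tau x^2$. So $S(z)\ge cx|z|^{-1/2}\ge c\tau^{-1/2}=cM/\sqrt\varepsilon$.
\item If $d=2$, then $S(z)\ge c\gamma n^{-1}\ln\gamma\ge c\gamma^{1/16}\ln\gamma$.
\item If $d\ge3$, then $S(z)\ge c\gamma n^{-1}\Lambda^{d/2-1}\ge c\gamma^{1/16}$.
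\end{itemize}
In each case $S(z)\ge cM/\sqrt\varepsilon$. On the rest of $\Gamma$ the distance is at most $1$. So \eqref{ints} gives the second bound in (c).

The norm of $p^+$ is at most $e^{CM}$. By the formula in \eqref{muntz} and the separation of the eigenvalues, each $e^{-\lambda_jt}$, $j\in J^+$, is at distance at least $(c/\Lambda)^{|J|}$ from the span of the others. Hence $|b_j|\le\exp(C\gamma^{7/8}\ln\gamma)$ for $j\in J^+$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemtarget}]
If $J^-=\emptyset$, take $g=0$. Otherwise we make $1-\mathcal L_Tg$ free of zeros by modeling it on an exponential, as in strong stabilization \cite{YBL}.

Fix a real function $\psi$ of Gevrey order $5/4$, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. The entire function $w_0(\zeta)=\int\psi'(t)e^{-\zeta t}dt$ satisfies
\begin{equation}\label{gevrey}
w_0(0)=1,\qquad|w_0(\zeta)|\le C\exp(2\zeta^--2|\zeta|^{3/4}).
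\end{equation}

\emph{Step 1. The case $T=0$.} For $\Re\zeta>0$, put
\[
\mathcal E(\zeta)=\int_1^\infty e^{-\zeta t}\,\frac{\psi(t)}t\,dt,\qquad D_0=e^{\mathcal E}.
\]
Expanding the exponential shows that $D_0-1$ is the Laplace transform of a smooth real function vanishing on $(0,1)$. It is a smoothed form of Buchstab's function from sieve theory. Since $\mathcal E'=-w_0/\zeta$, the function $\mathcal E+\log\zeta$ is entire. So $\zeta D_0(\zeta)$ is entire and has no zeros. Also, $\mathcal E$ tends to $0$ at both ends of every vertical line. Integrating $\mathcal E'$ vertically, away from the real axis, gives
\[
|\mathcal E(\zeta)|\le C\exp(2\zeta^--|\zeta|^{3/4}),\qquad|\zeta|\ge1,
\]
with either boundary value on the negative axis.

Put $D(s)=\prod_{j\in J^-}D_0(\tau(s+\lambda_j))$. For $s\in\mathcal U$ and $\zeta=\tau(s+\lambda_j)$ we have $2\zeta^--|\zeta|^{3/4}\le22L+C-\frac12|\tau s|^{3/4}$. So \eqref{budget} gives, on $\mathcal U$,
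\begin{gather}
|1/D(s)|\le e^{CM},\qquad|D(s)|\le e^{CM}\prod_{j\in J^-}\max\big\{1,|\tau(s+\lambda_j)|^{-1}\big\},\label{D1}\\
|1-D(s)|\le e^{CM-|\tau s|^{3/4}/2}\quad\text{if }|s+\lambda_j|\ge1/\tau\text{ for all }j\in J^-.\label{D2}
\end{gather}
The condition in \eqref{D2} holds on $\Gamma$.

Define $g$ by $\hat g=1-D$. Then (a) and (b) hold. Moving the line of Laplace inversion to $\Gamma$ gives \eqref{rep}. The bound for the residues $b_j$ follows from \eqref{D1} on small circles of fixed radius around the poles. Finally, \eqref{ints} follows from \eqref{D2}, because $(\tau\gamma^{17/10})^{3/4}\ge\varepsilon\gamma^{21/40}$ is much larger than $M\ln\gamma$.

\emph{Step 2. The case $0<T\le\gamma^{-3/2}$.} By \eqref{range}, here $M=o((\tau/T)^{3/4})$. Put $h(s)=\frac2T\int_{T/4}^{3T/4}e^{-st}dt$. Choose an integer $q\le CM$ with $2^{-q}(1+\sup_{\mathcal U}|1/D|)\le1/4$. Define $g$ by
\[
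\hat g=4(1-D)\sum_{l=0}^{q-1}(1-h)^l .
\]
The sum is the Laplace transform of a compactly supported measure on $[0,\infty)$, so (a) holds. We have $|1-h(s)|\le2e^{Ts^-}$ and $qT\le\tau$. So on $\mathcal U$ the sum is bounded by $e^{CM+|\tau s|^{1/2}}$. Hence $|\hat g|\le e^{CM-|\tau s|^{3/4}/4}$ under the condition in \eqref{D2}. Now \eqref{rep}, the bound for $b_j$ and \eqref{ints} follow as in Step 1.

Poisson's summation formula gives $\mathcal L_Tg(s)=\frac14\sum_{l\in\mathbb Z}(h\hat g)(s+\pi il/T)$, first for large $\Re s$ and then by continuation. Therefore
\[
\frac{1-\mathcal L_Tg}{D}=1+(1-h)^q\Big(\frac1D-1\Big)-\frac1{4D}\sum_{l\ne0}(h\hat g)(s+\pi il/T).
\]
Let $\Re s>-2\gamma$ and $|\Im s|\le\pi/2T$. The last term is at most $\exp(CM-c(\tau/T)^{3/4})=o(1)$. By \eqref{D1} and \eqref{D2}, so is the middle term when $|s|\ge1/2T$. When $|s|\le1/2T$ we have $|1-h|\le1/2$, so the middle term is at most $1/4$. Thus the right side is within $1/2$ of $1$. Since $\mathcal L_Tg$ has period $\pi i/T$, (b) follows from \eqref{D1}.

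\emph{Step 3. The case $\gamma^{-3/2}<T\le\tau$.} Here $d\ge3$, so $J^-$ has a single element, with eigenvalue $\lambda$. Put $z=e^{-2T(s+\lambda)}$ and $m=\lceil\tau/2T\rceil$. Define $D$ and real numbers $a_k$ by
\[
D=\frac1{1-z}\exp\Big(-\sum_{k=1}^m\frac{z^k}k\Big)=1-\sum_{k>m}a_kz^k\qquad(|z|<1).
\]
The function $\phi(t)=\psi(t/T+3)-\psi(t/T+1)$ equals $1$ on $I_0$, is supported in $[-2T,T]$, and vanishes on every other $I_k$. Put
\[
g(t)=\frac{e^{-\lambda t}}{\alpha}\sum_{k>m}a_k\,\phi(t-2kT),\qquad\alpha=\int_{I_0}e^{-\lambda t}dt\ge cT .
\]
Then (a) holds, and $1-\mathcal L_Tg=D$.

For $\Re s\ge-5\gamma$ and $k\le m$ we have $|z|^k\le e^{18L}$, because $2mT\le3\tau$. So $|\sum_{k\le m}z^k/k|\le CM$ by \eqref{budget}, and (b) follows. A direct computation gives
\[
\hat g(s)=(1-z)(1-D)\,\frac{e^{3T(s+\lambda)}\,w_0(T(s+\lambda))}{\alpha\,(s+\lambda)} .
\]
The factor $(1-z)(1-D)$ is entire in $s$. So the only pole is $-\lambda$, and the residue there is at most $e^{CM}$. By \eqref{gevrey}, $\hat g$ decays rapidly in vertical strips, and $|\hat g|\le e^{CM-|T\Im s|^{3/4}}$ on $\Gamma$. Since $(T\gamma^{17/10})^{3/4}\ge\gamma^{3/20}$, we obtain \eqref{rep} and \eqref{ints}.
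\end{proof}

\section{The least norm of output feedback laws}

\subsection{Design of the feedback laws}

\begin{theorem}\label{thupper}
Let $\omega,\omega_1\subset\Omega$ be any nonempty open sets. There are $C,\gamma_*>0$ such that the following holds for $\gamma\ge\gamma_*$.

{\rm(i)} If $0<T\le1$, there is a law of finite rank with rate $\gamma$ and $\ln\|\mathcal F\|\le C(1/T+\sqrt\gamma)$.

{\rm(ii)} If $0\le T\le\gamma^{-2}$, or if $d\ge3$ and $0\le T\le1$, there is a law of finite rank with rate $\gamma$ and $\ln\|\mathcal F\|\le C\gamma/\ell_d(\gamma)$.
\end{theorem}

\begin{proof}
(i) This part follows the idea of \cite{PWX,LLW}, which is to cancel the low modes in each period. Let $\lambda=C_1(T^{-2}+\gamma)$. On $X_\lambda$, the operator $\Phi=(\int_{T/4}^{3T/4}e^{tA}dt)^{-1}e^{TA}$ has norm at most $C/T$. Put
\[
\mathcal F=-\mathcal R_{\omega,\lambda}\,\Phi\,\mathcal R_{\omega_1,\lambda}^* .
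\]
Then $\|\mathcal F\|\le e^{C\sqrt\lambda}$, and the operator $U'$ in \eqref{mono} satisfies $P_\lambda U'P_\lambda=0$. So the spectral radius of $e^{TA}U'$ is at most
\[
\|e^{TA/2}U'e^{TA/2}\|\le e^{C\sqrt\lambda-\lambda T/2}.
\]
This is less than $e^{-2\gamma T}$ when $C_1$ is large, and \eqref{crit} applies.

(ii) We use the parameters of Section 5. Once $\varepsilon$ is fixed, the case $d\ge3$, $\tau\le T\le1$ follows from (i). So we assume \eqref{range}.

\emph{Step 1. The law.} Put $\rho=8\delta/\tau$. Then $\rho\ge c\gamma/\ln\gamma$, so $\Lambda$ and $n$ satisfy the hypotheses of Theorem \ref{thimit}. Take $H,f_j,c_j,\theta$ from that theorem. For each class $J_i$, take $g_i$, $p_i$ and the $b_j$ from Theorem \ref{thscalar}. Define $F:\mathbb R^n\to L^2(\omega)$ and the law by
\[
Fe_{[i]}=\sum_{j\in J_i}\frac{b_j}{c_j}\,f_j,\qquad\mathcal F=FH^* .
\]
Since $\gamma^{9/10}=o(\rho)$, we have
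\begin{equation}\label{cost}
\ln\|\mathcal F\|\le C\rho\le\frac{C\gamma}{\varepsilon\,\ell_d(\gamma)} .
\end{equation}

\emph{Step 2. Its impulse response.} Write
\[
\mathbf g(t):=H^*e^{tA}F=\diag(g_i(t))+\mathbf r(t).
\]
By Theorem \ref{thimit}(c), $\|\mathbf g-\theta\diag(p_i)\|\le e^{-\delta\rho+o(\rho)-\Lambda t}$. Since $g_i=0$ on $(0,\tau)$, Theorem \ref{thimit}(b) gives
\[
|\theta p_i-g_i|\le C\rho\,|p_i-g_i|+e^{-\delta\rho-\Lambda t}|p_i| .
\]
Also $|p_i(t)|\le e^{o(\rho)+\gamma_0t}$ and $M=o(\rho)$. So Theorem \ref{thscalar}(c) and the Cauchy--Schwarz inequality give
\[
\int_0^\infty e^{3\gamma t/2}\|\mathbf r(t)\|\,dt\le\exp(CM-cM/\sqrt\varepsilon).
\]
Hence $\mathcal L_T\mathbf r$ is holomorphic in $\Pi=\{\Re s>-3\gamma/2\}$. It satisfies a bound of the same form there, because $e^{2\gamma T}\le e^{2L}\le CM$. Let $\mathcal D=\diag(1-\mathcal L_Tg_i)$. By Theorem \ref{thscalar}(b), we can now fix $\varepsilon$ so small that
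\begin{equation}\label{small}
\|\mathcal D^{-1}\mathcal L_T\mathbf r\|\le1/2\quad\text{in }\Pi .
\end{equation}

\emph{Step 3. The spectrum of the closed loop.} Suppose that $(A_T+B_TK)v=\zeta_T(s_0)v$ with $\Re s_0\ge-\gamma$, and put $u=H^*v$. For large $\Re s$ we have $\mathcal L_T\mathbf g(s)=H^*(\zeta_T(s)-A_T)^{-1}B_TF$. So the eigenvalue equation gives
\begin{equation}\label{eig}
\big(I-\mathcal D^{-1}\mathcal L_T\mathbf r\big)(s)\,u=\big(\zeta_T(s)-\zeta_T(s_0)\big)\,\mathcal D^{-1}(s)\,\Psi(s),
\end{equation}
where
\[
\Psi(s)=H^*(\zeta_T(s)-A_T)^{-1}v=\sum_j\frac{\langle v,\xi_j\rangle\,H^*\xi_j}{\zeta_T(s)-\zeta_T(-\lambda_j)} .
\]
By Theorem \ref{thimit}(a), the poles of the $i$th component of $\Psi$ in $\Pi$ are simple and lie at points $-\lambda_j$ with $j\in J_i$ (modulo $\pi\sqrt{-1}/T$ if $T>0$). The $i$th entry of $\mathcal D^{-1}$ vanishes at these points. So $\mathcal D^{-1}\Psi$ is holomorphic in $\Pi$, and \eqref{eig} holds throughout $\Pi$. Taking $s=s_0$ and using \eqref{small}, we get $u=0$.

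Then $Kv=0$. So either $v=0$, or $v$ lies in an eigenspace of $-A$ with eigenvalue at most $\gamma$. The indices of such an eigenspace belong to different classes, so $H^*$ is injective on it. Hence $v=0$. By \eqref{crit}, $\mathcal F$ has rate $\gamma$, and \eqref{cost} is the required bound.
\end{proof}

\subsection{Two-sided estimates}

\begin{theorem}\label{thmain}
Let $\Omega\subset\mathbb R^d$ be a bounded connected domain of class $C^2$, let $V\in L^\infty(\Omega)$ be real, and let $\omega,\omega_1\subset\Omega$ be nonempty open sets with $\dist(\omega,\omega_1)>0$. There are $c,C,\gamma_*>0$, depending only on these data, such that the following holds for all $\gamma\ge\gamma_*$.

{\rm(i)} If $0\le T\le\gamma^{-2}$, then
\[
\exp\Big(\frac{c\gamma}{\ell_d(\gamma)}\Big)\le\mathcal N(\gamma,T)\le\exp\Big(\frac{C\gamma}{\ell_d(\gamma)}\Big).
\]

{\rm(ii)} If $\gamma^{-1}\ln\gamma\le T\le\gamma^{-1/2}$, then $e^{c/T}\le\mathcal N(\gamma,T)\le e^{C/T}$.

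{\rm(iii)} If $d\ge3$ and $0\le T\le\gamma^{-1/2}$, then
\[
c\min\Big\{\frac1T,\frac\gamma{\ln\gamma}\Big\}\le\ln\mathcal N(\gamma,T)\le C\min\Big\{\frac1T,\frac\gamma{\ln\gamma}\Big\}.
\]
\end{theorem}

\begin{proof}
The lower bounds are those of Theorem \ref{thlower}. The upper bounds follow from Theorem \ref{thupper}, since $\sqrt\gamma\le1/T$ when $T\le\gamma^{-1/2}$.
\end{proof}

\end{document}
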